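\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{step}{Step}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ef}{\mathcal E_f}
\newcommand{\dd}{\,\mathrm d}

\title{On Quasi-Projections in Minimum-Divergence Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reconstruction of a distribution from finitely many moments by minimization of an $f$-divergence. Bec, Le Corre and Garivier proved that Kullback--Leibler (KL) is the only $C^2$ $f$-divergence whose reconstruction is always the best approximation within the associated family. They asked whether other divergences achieve this up to a constant factor. We determine all the $C^2$ divergences that do, for every choice of moment functions. Unless the moments only record the masses of the cells of a partition, a constant exists exactly when $\kappa=\sup xf''(x)/\inf xf''(x)$ is finite. For partitions we give a different explicit criterion. For continuous moment functions the best constant lies between $(\kappa+1)^2/(4\kappa)$ and $\kappa^2$, and both bounds are optimal. We also extend the exact characterization of KL to all strictly convex generators, except for partitions, where differentiability suffices and cannot in general be dropped.
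\end{abstract}

\noindent\textbf{Keywords:} maximum entropy; $f$-divergences; moment matching; quasi-optimality.

\section{Introduction}

\subsection{Reconstruction from moments}

When only finitely many moments of a distribution $\mu$ are known, a standard estimate of $\mu$ is the distribution with these moments that is closest in KL divergence to a reference measure. This estimate belongs to an exponential family, and no other member of the family is closer to $\mu$ \citep{Cs75}. To bound the reconstruction error, it is therefore enough to exhibit one good approximation of $\mu$ in the family. This is how convergence rates are obtained by \citet{BS}.

Every $f$-divergence defines a reconstruction and a finite-dimensional family in the same way. The argument for the rates would survive if the reconstruction error were at most a constant times the best error in that family. We ask which divergences have this \emph{quasi-projection} property, and how large the constant must be.

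\subsection{Characterizations of the Kullback--Leibler divergence}

KL has been characterized by axioms on inference rules \citep{Cs91}, as the only $f$-divergence on probability vectors that is also a Bregman divergence \citep{Am,Ji}, and by the invariance of its projections under changes of numeraire \citep{Ve}. These results concern exact properties.

The closest work is that of \citet{BLG}. Their Theorem~10 states that, for any free family of moment functions and any $C^2$ generator, the projection property holds with constant one only for KL. In their conclusion they leave open whether any other $f$-divergence satisfies it with a larger constant. Their proof uses the vanishing of a derivative at the moment matcher, which is no longer available once a constant is allowed.

\subsection{Contributions and Organisation of the Paper}

\begin{itemize}
\item Theorem~\ref{thm:main} answers the question by a necessary and sufficient condition, for every free family and every $C^2$ generator. Divergences other than KL do qualify. With polynomial moments, however, the Hellinger, Jensen--Shannon, $\chi^2$ and reverse KL divergences all fail.
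\item Theorem~\ref{thm:const} gives optimal bounds on the constant, and hence a stability version of the characterization of KL. By Theorem~\ref{thm:unif}, the bounds persist for one fixed reference measure and polynomial moments of growing degree.
\item Theorem~\ref{thm:exact} contains the theorem of \citet{BLG} and removes its $C^2$ hypothesis.
\end{itemize}

The upper bound $\kappa^2$ is a short consequence of known inequalities. Most of the work is in the converse statements.

Section~\ref{s:setting} states the results and Section~\ref{s:impl} draws consequences. Section~\ref{s:proofs} contains the proofs, and Section~\ref{s:ex} constructs the generators showing optimality. Appendix~\ref{s:app} treats the fixed reference measure.

\section{Formal setting and notation}\label{s:setting}

We follow the setting of \citet{BLG}. A \emph{free family} $\T=(1,T^1,\dots,T^k)$, with $k\ge1$, consists of linearly independent real functions on $\R$. The map $T=(T^1,\dots,T^k)$ then takes at least $k+1$ values. If it takes exactly $k+1$, we call $\T$ a \emph{partition family}. Its span then consists of all functions that are constant on the level sets of $T$, which we call cells.

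\subsection{The $f$-exponential family}

A \emph{generator} is a strictly convex function $f:(0,\infty)\to\R$ with $f(1)=0$. For probability measures $\mu,P$ with positive densities $m,p$ with respect to a reference probability $\lambda$ on $\X\subseteq\R$, set
\[
D_f(\mu,P)=\int d(m,p)\dd\lambda,\qquad d(m,p)=p\,f(m/p).
\]
The generator $f_{\KL}(x)=x\ln x-x+1$ gives KL, and we write $\kl(m,p)$ for its integrand.

Let $I$ be the open interval of all subgradients of $f$. For $s\in I$, let $\psi(s)$ be the unique $x$ with $s\in\partial f(x)$. The function $\psi$ is continuous and nondecreasing, and equals $(f')^{-1}$ when $f$ is differentiable. The $f$-exponential family is
\[
\Ef=\Bigl\{\psi(u)\lambda:\ u\in\operatorname{span}\T,\ u(\X)\subset I,\ \int\psi(u)\dd\lambda=1\Bigr\}.
\]
On a finite space, the Lagrange rule for convex functions identifies $\Ef$ with the set of fully supported minimizers of $D_f(\cdot,\lambda)$ under moment constraints.

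Adding a multiple of $x-1$ to $f$ affects neither $D_f$ nor $\Ef$. \emph{We always normalize so that $f\ge0$.} Then $\psi(0)=1$, and $f'(1)=0$ if this derivative exists.

\subsection{The cost of moment matching}

A triple $(\mu,P,Q)$ is \emph{admissible} if $P,Q\in\Ef$ and $\mu$ is a probability measure equivalent to $\lambda$ with $\mu(\T)=P(\T)$. Thus $P$ is the reconstruction of $\mu$, and $Q$ is a competitor.

\begin{definition}
The \emph{quasi-projection constant} $C_\T(f)$ is the smallest $C\ge1$ such that
\begin{equation}\label{eq:qp}
D_f(\mu,P)\le C\,D_f(\mu,Q)
\end{equation}
for every finite $\X\subset\R$, every fully supported $\lambda$ and every admissible triple. It is $+\infty$ if no such $C$ exists.
\end{definition}

In the terminology of \citet{BLG}, $f$ is \emph{$\T$-entropy-adapted} when $C_\T(f)=1$. Their open question concerns the finiteness of $C_\T(f)$. For a $C^2$ generator, put
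\[
\varphi(x)=xf''(x),\qquad \kappa(f)=\frac{\sup_{x>0}\varphi(x)}{\inf_{x>0}\varphi(x)}\in[1,\infty].
\]
We have $\kappa(f)=1$ exactly when $f$ is a positive multiple of $f_{\KL}$.

\begin{theorem}\label{thm:main}
Let $\T$ be a free family and $f$ a $C^2$ generator.
\begin{itemize}
\item[(a)] If $\T$ is not a partition family, then $C_\T(f)<\infty$ if and only if $\kappa(f)<\infty$.
\item[(b)] If $\T$ is a partition family, then $C_\T(f)<\infty$ if and only if
\begin{align}
&f(0+)<\infty,\tag{S1}\\
&f(1+2y)+f(1-2y)=O\bigl(f(1+y)\bigr)\quad\text{as }y\to0,\tag{S2}\\
&x\,f(f(x))=O\bigl(f(x)^2\bigr)\quad\text{as }x\to\infty.\tag{S3}
\end{align}
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:const}
Let $\T$ be a free family such that $T$ is continuous and non-constant on some interval. For every $C^2$ generator, with $\kappa=\kappa(f)$,
\begin{equation}\label{eq:bounds}
\frac{(\kappa+1)^2}{4\kappa}\le C_\T(f)\le\kappa^2,
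\end{equation}
where both bounds are $+\infty$ if $\kappa=\infty$. For each such $\T$ and each finite $\kappa\ge1$, these bounds are the infimum and the supremum of $C_\T(f)$ over the $C^\infty$ generators with $\kappa(f)=\kappa$.
\end{theorem}

\begin{theorem}\label{thm:exact}
Let $\T$ be a free family and $f$ any generator. If $\T$ is a partition family, assume that $f$ is differentiable. Then $C_\T(f)=1$ if and only if $f$ is a positive multiple of $f_{\KL}$.
\end{theorem}

\section{Connections and implications of these results}\label{s:impl}

\subsection{Classical divergences and stability}

Condition (S2) is automatic when $f''(1)>0$. Condition (S3) allows linear growth and growth of order $x\ln x$, but excludes $x^\alpha$ with $\alpha>1$. Theorem~\ref{thm:main} therefore decides as follows whether $C_\T(f)$ is finite.
\begin{center}
\begin{tabular}{lccc}
Divergence & $\varphi(x)$, up to a factor & Partitions & Other families\\\hline
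KL & $1$ & yes & yes\\
Hellinger & $x^{-1/2}$ & yes & no\\
Jensen--Shannon (JS) & $1/(1+x)$ & yes & no\\
Pearson $\chi^2$ & $x$ & no & no\\
Reverse KL & $1/x$ & no & no\\
$\KL+2\,\mathrm{JS}$ & $1+1/(1+x)$ & yes & yes
\end{tabular}
\end{center}
For the last divergence and polynomial moments, $9/8\le C_\T(f)\le4$.

In the setting of Theorem~\ref{thm:const}, the inequality $C_\T(f)\le1+\varepsilon$ forces $\sqrt\kappa\le\sqrt{1+\varepsilon}+\sqrt\varepsilon$. By~\eqref{eq:compare} below, after rescaling $f$,
\[
\KL\le D_f\le\bigl(\sqrt{1+\varepsilon}+\sqrt\varepsilon\bigr)^2\,\KL .
\]
An almost entropy-adapted divergence is thus close to a multiple of KL in relative error, uniformly over all pairs of distributions.

\subsection{Polynomial moments and convergence rates}

In density estimation, and in the application to distributional reinforcement learning discussed by \citet{BLG}, the reference measure is fixed and the number of moments grows. Let $\lambda$ be uniform on $[-1,1]$ and $\T_k=(1,x,\dots,x^k)$. Let $C_{\rm unif}(f)$ be the smallest $C\ge1$ for which~\eqref{eq:qp} holds for every $k$ and every admissible triple in which $\mu$ has a positive continuous density.

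\begin{theorem}\label{thm:unif}
If $f$ is a $C^2$ generator with $f''(1)>0$, then $C_{\rm unif}(f)$ satisfies the bounds~\eqref{eq:bounds}. In particular, a constant independent of the degree exists if and only if $\kappa(f)<\infty$.
\end{theorem}

When $\kappa(f)<\infty$, the usual argument for rates applies. In this case $I=\R$ and $\ln\psi$ is Lipschitz. Suppose that $\mu$ has density $m$ with $f'(m)\in C^r[-1,1]$. Jackson's theorem gives a polynomial $u$ of degree at most $k$ with $\|u-f'(m)\|_\infty=O(k^{-r})$. Adding a constant of the same order to $u$ makes $Q=\psi(u)\lambda$ a probability. Then $D_f(\mu,Q)=O(k^{-2r})$, and the moment matcher inherits this rate.

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:const} and~\ref{thm:exact}}\label{s:proofs}

We first prove the upper bound. We then show that every family other than a partition contains a copy of the family $(1,t)$ on three points. There, inequality~\eqref{eq:qp} prevents a very light point from carrying a fixed share of the tangent vector of $\Ef$ (Lemma~\ref{lem:light}). This replaces the first-order condition and controls $\varphi$ near $\infty$, $0$ and $1$. Partitions are handled separately.

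\subsection{The upper bound}

The next lemma combines the three-point identity for Bregman divergences \citep{Br}, also used in Appendix~A of \citet{BLG}, with Dragomir's comparison of divergences through second derivatives \citep[see][]{Ta}.

\begin{lemma}\label{lem:upper}
If $\kappa=\kappa(f)<\infty$, then~\eqref{eq:qp} holds with $C=\kappa^2$ on every space, finite or not, provided the moments of $\mu$ are finite.
\end{lemma}

\begin{proof}
Let $B(m,p)=f(m)-f(p)-f'(p)(m-p)=\int_p^m(m-x)\varphi(x)\dd x/x$. Since $d(m,p)=pB(m/p,1)$,
\begin{equation}\label{eq:compare}
B(m,p),\ d(m,p)\ \in\ \bigl[(\inf\varphi)\,\kl(m,p),\ (\sup\varphi)\,\kl(m,p)\bigr].
\end{equation}
Moreover $B(m,q)=B(m,p)+B(p,q)+(f'(p)-f'(q))(m-p)$, and $B\ge0$. Hence
\[
d(m,p)\le\kappa^2d(m,q)+\kappa\,(f'(q)-f'(p))(m-p).
\]
For the densities of an admissible triple, $f'(q)-f'(p)\in\operatorname{span}\T$, so the last term integrates to zero.
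\end{proof}

\subsection{Reduction to three points}

For a three-point set $\Y\subset\R$, let $C_\Y(f)$ be the best constant in~\eqref{eq:qp} on $\Y$ for the family $(1,t)$, over all fully supported $\lambda$. It is invariant under affine bijections of $\R$. We may therefore work on
\[
\Y_a=\{t_1,t_2,t_3\}=\{-b,0,a\},\qquad a\in(0,1),\quad b=1-a.
\]
Put $n=(a,-1,b)$. A vector $u\in\R^3$ is affine in $t$ exactly when $u_2=au_1+bu_3$. Two measures have the same moments exactly when their difference is a multiple of $n$.

\begin{lemma}\label{lem:transfer}
Let $f$ be any generator. If $\T$ is not a partition family, then $C_\T(f)\ge C_{\Y_a}(f)$ for some $a\in(0,1)$. If $T$ is continuous and non-constant on an interval, this holds for every $a\in(0,1)$.
\end{lemma}

\begin{proof}
Choose $y_0,\dots,y_k$ such that the vectors $\T(y_j)$ form a basis of $\R^{k+1}$. Write $\T(x)=\sum_j\beta_j(x)\T(y_j)$, so that $\sum_j\beta_j(x)=1$. Pick $x$ with $T(x)\ne T(y_j)$ for all $j$. At least two of the $\beta_j(x)$ are nonzero.

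On $\X=\{x\}\cup\{y_j:\beta_j(x)\ne0\}$, define $c(x)=-1$ and $c(y_j)=\beta_j(x)$. Up to a factor, $c$ is the only linear relation between the vectors $\T(y)$, $y\in\X$. The restriction of $\operatorname{span}\T$ to $\X$ is therefore $c^\perp$. Multiplying $c$ by a nonzero scalar, we may assume that it has at least two positive entries and that its positive entries sum to $1$. Let $\iota:\X\to\{1,2,3\}$ send one positive entry, of value $a$ say, to $1$, the other positive entries to $3$, and the negative ones to $2$. Then $c$ sums to $n_i$ on $\iota^{-1}(i)$.

Lift a measure $\nu$ on $\Y_a$ to $\tilde\nu(y)=\nu_{\iota(y)}c(y)/n_{\iota(y)}$. This preserves positivity and the mass of each class, and $\tilde\mu/\tilde\nu=(\mu/\nu)\circ\iota$. It thus preserves $D_f$. If $u\perp n$, then $u\circ\iota\perp c$, so elements of $\Ef$ lift to elements of $\Ef$ for the reference $\tilde\lambda$. Finally $n$ lifts to $c$, so equality of moments is preserved. Admissible triples therefore lift to admissible triples with the same divergences.

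In the continuous case, choose $y_0,y_1$ in the interval with $T(y_0)\ne T(y_1)$, and complete them to a basis. The function $\beta_0^+/\sum_j\beta_j^+$ is continuous on the interval, equals $1$ at $y_0$ and equals $0$ at $y_1$. It takes any prescribed value $a\in(0,1)$ at some $x$. Apply the construction to this $x$, with $\iota(y_0)=1$.
\end{proof}

Placing almost all the mass at one point removes the normalization constraints.

\begin{lemma}\label{lem:free}
Let $f$ be differentiable, let $s_1,s_2\in I$ be distinct and nonzero, and suppose that $C_{\{0,s_1,s_2\}}(f)\le C<\infty$. Let $\rho\in\R$ satisfy $\rho s_1,\rho s_2\in I$, and put $p_i=\psi(s_i)$ and $q_i=\psi(\rho s_i)$. If $m_i,\omega_i>0$ and $\sum_{i=1}^2\omega_is_i(m_i-p_i)=0$, then
\[
\sum_{i=1}^2\omega_i\,d(m_i,p_i)\le C\sum_{i=1}^2\omega_i\,d(m_i,q_i).
\]
\end{lemma}

\begin{proof}
Let $\lambda$ give mass $\varepsilon\omega_i$ to $s_i$ and the rest to $0$. Since $\psi$ is continuous and strictly increasing with $\psi(0)=1$, there are $\theta_\varepsilon,\theta'_\varepsilon\to0$ such that $P=\psi(\theta_\varepsilon+t)\lambda$ and $Q=\psi(\theta'_\varepsilon+\rho t)\lambda$ are probabilities. Set $\mu(s_i)=P(s_i)+\varepsilon\omega_i(m_i-p_i)$ and give the remaining mass to $0$. The triple is admissible for small $\varepsilon$. All three measures have mass $1+O(\varepsilon)$ at $0$. Since $f'(1)=0$, this point contributes $o(\varepsilon)$ to both divergences. Divide~\eqref{eq:qp} by $\varepsilon$ and let $\varepsilon\to0$.
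\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

By Lemmas~\ref{lem:upper} and~\ref{lem:transfer}, it remains to assume $C=C_{\Y_a}(f)<\infty$ for one $a$ and to prove $\kappa(f)<\infty$.

\paragraph{Anchors.}
Call $s\in I$ \emph{regular} if $\varphi(\psi(s))>0$. By strict convexity, regular values form a dense open subset of $I$. On this set $\psi$ is $C^1$, with $\psi'=\psi/\varphi(\psi)$.

Following \citet{BLG}, we work at non-degenerate points of $\Ef$. For an affine $u\in I^3$, write $p_i=\psi(u_i)$ and $e_i=1/p_i-1$. Thus $e_i>-1$, and $e_i$ has the sign of $-u_i$. An \emph{anchor} is an affine $u$ with regular coordinates, together with a positive probability vector $P$ such that $\sum_iP_ie_i=0$. Then $\lambda_i=P_i/p_i$ defines a probability for which $P\in\Ef$. Set
\[
w_i=\frac{P_i}{\varphi(p_i)},\qquad \tau=\frac{aw_3-bw_1}{w_1+w_2+w_3},\qquad \delta_i=w_i(t_i-\tau),
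\]
so that $\sum_i\delta_i=0$. Solving $\sum_i\lambda_i\psi(u_i+\theta+\varepsilon t_i)=1$ for $\theta$ by the implicit function theorem gives a curve $P+\varepsilon\delta+o(\varepsilon)$ in $\Ef$, for $\varepsilon$ of both signs.

\begin{lemma}[Light points]\label{lem:light}
At any anchor, if $\delta_i\ne0$ and $L=1+\max_j|n_j/n_i-\delta_j/\delta_i|$, then
\[
\min_{j\ne i}P_j\le2CL^2P_i.
\]
\end{lemma}

\begin{proof}
Let $P_*=\min_{j\ne i}P_j$, and let $\Sigma(y)=\max\{f(1+y),f(1-y)\}/y$ for $0<y<1$. The function $\Sigma$ is positive and nondecreasing, and $\Sigma(y)=O(y)$ as $y\to0$.

Take $\mu=P+\varepsilon n/n_i$ and $Q=P+\varepsilon\delta/\delta_i+o(\varepsilon)\in\Ef$. For each small value of $|\varepsilon|$, one of the two signs gives
\[
D_f(\mu,P)\ge P_if(1+\varepsilon/P_i)=|\varepsilon|\,\Sigma(|\varepsilon|/P_i).
\]
On the other hand, $\mu_i-Q_i=o(\varepsilon)$. For small $\varepsilon$ we thus have $\sum_j|\mu_j-Q_j|\le2L|\varepsilon|$, and $|\mu_j-Q_j|/Q_j\le L|\varepsilon|/P_*$ for all $j$. Hence
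\[
D_f(\mu,Q)\le2L|\varepsilon|\,\Sigma(L|\varepsilon|/P_*).
\]
With $\eta=LP_i/P_*$, inequality~\eqref{eq:qp} gives $\Sigma(y)\le2CL\,\Sigma(\eta y)$ for all small $y$. If $2CL\eta<1$, iteration yields $\Sigma(y)=O((2CL\eta)^N)\to0$ as $N\to\infty$, which is absurd. So $2CL\eta\ge1$.
\end{proof}

For $u_1$ regular and $u_3\in I$, we put $u_2=au_1+bu_3$ and
\[
\varrho_0=\frac{b\,\varphi(p_3)}{a\,\varphi(p_1)},\qquad M=2C\Bigl(3+\frac1{\min(a,b)}\Bigr)^2.
\]

\begin{step}[Comparison of the outer points]\label{st:1}
If $u_2\ne0$, $\varrho\in\{\varrho_0,2\varrho_0\}$ and $\ell=-(e_1+\varrho e_3)/e_2$, then
\begin{equation}\label{eq:star}
\min(1,\ell)\le M\varrho,\qquad \min(\varrho,\ell)\le M.
\end{equation}
\end{step}

\begin{proof}
For fixed $u_1$, the values of $u_3$ for which both $u_3$ and $u_2$ are regular are dense. By continuity, it suffices to treat those. We may also assume $\ell>0$, since~\eqref{eq:star} is otherwise trivial.

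The probability $P$ proportional to $(1,\ell,\varrho)$ then defines an anchor, with $aw_3/(bw_1)=\varrho/\varrho_0\in\{1,2\}$. Consequently $\tau\ge0$, $\delta_1<0$, $\delta_2\le0$, and
\[
|\delta_2|=w_2\tau\le aw_3-bw_1\le bw_1\le|\delta_1|.
\]
So $\delta_3=|\delta_1|+|\delta_2|$ lies between $|\delta_1|$ and $2|\delta_1|$. For $i\in\{1,3\}$, all the ratios $|\delta_j/\delta_i|$ are at most $2$, whence $2CL^2\le M$. Apply Lemma~\ref{lem:light} with $i=3$ and with $i=1$.
\end{proof}

\begin{step}[Positivity away from $1$]
We have $\varphi(x)>0$ for $x\ne1$. Moreover,
\begin{equation}\label{eq:sym}
\frac1{2M}\le\varrho_0\le M\qquad\text{whenever }(u_1,u_3)=(-bs,as)\in I^2,\ s>0.
\end{equation}
\end{step}

\begin{proof}
Suppose $u_3\ne0$ and $\varphi(p_3)=0$. Choose a regular $u_1$ of the opposite sign, so small that $u_2$ has the sign of $u_3$. Then $\varrho=0$ and $\ell=-e_1/e_2>0$, contradicting~\eqref{eq:star}.

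In~\eqref{eq:sym} we have $u_2=0$. Since $e_1\ne0$, one of the two choices of $\varrho$ gives $e_1+\varrho e_3\ne0$. Keep this choice and approach $u_3=as$ from the side on which $\ell\to+\infty$. In the limit,~\eqref{eq:star} gives $1/M\le\varrho\le M$.
\end{proof}

\begin{step}[Behaviour at $0$ and $\infty$]
We have $I=\R$, and $\varphi$ lies between two positive constants near $0$ and near $\infty$.
\end{step}

\begin{proof}
If $u_1<0<u_2$, then $e_1>0$ and $e_2,e_3\in(-1,0)$. With $\varrho=\varrho_0$, this gives
\begin{equation}\label{eq:ell}
\ell\ge e_1-\varrho_0\qquad\text{whenever }\varrho_0\le e_1.
\end{equation}
Fix $u_1<0$ so close to $0$ that $u_2>0$ for all $p_3\ge2$. By~\eqref{eq:star} and~\eqref{eq:ell}, $\varrho_0\ge\min\{1/M,\,e_1/(M+1)\}$. Thus $\varphi$ has a positive lower bound on $[2,\infty)$, and $\sup I=\int_1^\infty\varphi(x)\dd x/x=\infty$.

Suppose that $\inf I=-A$ is finite, and let $s\uparrow A/b$ in~\eqref{eq:sym}. Then $p_1\to0$, while $p_3$ converges in $(1,\infty)$. The bound $\varrho_0\le M$ gives a positive lower bound on $\varphi$ near $0$. This implies $\inf I=-\infty$, a contradiction. Hence $I=\R$.

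Now fix $u_1$ with $e_1=4M$, and let $u_3$ range over $[-au_1/b,\infty)$. At the left endpoint $\varrho_0\le M$, by~\eqref{eq:sym}. The value $\varrho_0=2M$ is never taken, since~\eqref{eq:ell} would give $\ell\ge2M$, contradicting~\eqref{eq:star}. By continuity $\varrho_0<2M$ throughout, so $\varphi$ is bounded above near $\infty$. Letting $s\to\infty$ in~\eqref{eq:sym} transfers both bounds to a neighbourhood of $0$.
\end{proof}

\begin{step}[Behaviour at $1$]\label{st:4}
We have $\varphi(1)>0$.
\end{step}

\begin{proof}
Along $u=(-bs,0,as)$ we have $\varrho_0|e_3|\le M$, while $e_1\to\infty$ as $s\to\infty$. Fix $s>0$ with $e_1+\varrho_0e_3\ne0$.

Suppose $\varphi(1)=0$, and consider $u=(-bs+\eta,\eta,as+\eta)$ as $\eta\downarrow0$. Its coordinates are regular. Set $P_2=\varphi(p_2)\to0$, and determine $P_1,P_3$ by $\sum_iP_i=1$ and $\sum_iP_ie_i=0$. Since $e_1>0>e_3$ in the limit, $P_1$ and $P_3$ have positive limits. We thus have an anchor for small $\eta$.

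Here $w_2=1$, and $w_1,w_3$ have positive limits. The ratio $aw_3/(bw_1)$ tends to $-e_1/(\varrho_0e_3)\ne1$. So $\delta_2=-\tau$ has a nonzero limit, and $\delta_1,\delta_3$ converge. In Lemma~\ref{lem:light} with $i=2$, the number $L$ stays bounded. This contradicts $P_2\to0$.
\end{proof}

Since $\varphi$ is continuous, Steps~\ref{st:1}--\ref{st:4} give $\kappa(f)<\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

\begin{lemma}\label{lem:part}
Let $\T$ be a partition family and $f$ a differentiable generator. Then $C_\T(f)$ is the smallest $C\ge1$ such that
\begin{equation}\label{eq:part}
\E f(Z)\le C\,R\,\E f(Z/R)
\end{equation}
for all $R>0$ and all positive random variables $Z$ with mean $1$ and finitely many values.
\end{lemma}

\begin{proof}
The elements of $\Ef$ are the probabilities with a positive density that is constant on each cell. On a cell $A$ meeting $\X$, let $R=Q(A)/P(A)$, and let $Z=\mathrm d\mu/\mathrm dP$ under $\lambda(\cdot\mid A)$. The cell contributes $P(A)\E f(Z)$ to $D_f(\mu,P)$ and $P(A)R\,\E f(Z/R)$ to $D_f(\mu,Q)$. So~\eqref{eq:part} implies~\eqref{eq:qp}.

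Conversely, some cell $A$ is infinite. Realize $Z$ on finitely many of its points, with $P=\lambda$, $P(A)=\varepsilon$ and $Q(A)=\varepsilon R$. Put the remaining mass on one point of another cell. This point contributes $o(\varepsilon)$, so~\eqref{eq:part} follows as $\varepsilon\to0$.
\end{proof}

Write $F(y)=f(1+y)$, $\bar F(y)=F(y)+F(-y)$ and $g(x)=f(x)/x$. The function $g$ increases on $[1,\infty)$, and (S3) reads $g(xg(x))=O(g(x))$. We claim that (S3) is equivalent to the existence of a constant $A$ with
\begin{equation}\label{eq:S3}
g(yR)\le A\,(g(y)+R)\qquad\text{for all }y,R\ge1.
\end{equation}
Both hold if $g$ is bounded. If $g$ is unbounded,~\eqref{eq:S3} with $R=g(y)$ gives (S3). Conversely, choose $y'\ge y$ with $g(y')=g(y)+R\ge1$. Then $g(yR)\le g(y'g(y'))\le Ag(y')$, by (S3) and continuity.

\paragraph{Necessity.}
Assume~\eqref{eq:part}. We use variables $Z$ with two values, whose probabilities are determined by $\E Z=1$.

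Take $R=1/(2C)$ and the values $2$ and $y<R$. Then $f(y)\le\frac12f(4C)+\frac12f(y/R)$. Since $f(y/R)\le f(y)$, this proves (S1).

Take the values $yR>1$ and $1/2$, with $y,R\ge1$. Then $f(yR)\le CR\,[f(y)+2yR\,f(0+)]$. Division by $yR$ proves~\eqref{eq:S3}.

Finally let $0<|y|\le1/5$ and $R=1+y$, so that $|2y/R|\le5|y|/2$. The pairs of values $\{1+y,1-y\}$ and $\{1+3y,1-y\}$ give respectively
\[
F(y)\le2C\,F(-5y/2),\qquad F(3y)\le6C\,\bar F(5y/2).
\]
The second inequality yields $\bar F(y)\le12C\,\bar F(5y/6)$ near $0$, hence $\bar F(2y)=O(\bar F(2y/5))$ by iteration. The first yields $\bar F(2y/5)\le(1+2C)F(y)$. This proves (S2).

\paragraph{Sufficiency.}
Assume (S1)--(S3), and put $\tilde f(R)=Rf(1/R)$. This function is convex and positive away from $1$. We show that, for some constant $A'$,
\begin{equation}\label{eq:point}
f(x)\le A'\bigl[Rf(x/R)+(1+x)\tilde f(R)\bigr]\qquad\text{for all }x,R>0.
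\end{equation}
Jensen's inequality gives $\tilde f(R)\le R\,\E f(Z/R)$, so~\eqref{eq:point} implies~\eqref{eq:part} with constant $3A'$.

If~\eqref{eq:point} fails, the ratio of $f(x)$ to the bracket tends to infinity along a sequence of pairs $(x,R)$. We may assume that $x$ is bounded or tends to infinity.

\emph{Case 1: $x$ is bounded.} By (S1), $f(x)$ is bounded, so the bracket tends to $0$. This forces $R\to1$ and then $x\to1$. Let $y$ be whichever of $x/R-1$ and $1/R-1$ has the larger modulus. Eventually $|x-1|\le4|y|$. Applying (S2) twice gives $f(x)\le\bar F(4y)=O(F(y))$. The bracket is at least $RF(y)$, a contradiction.

\emph{Case 2: $x\to\infty$.} The ratio is at most $g(x)/(g(x/R)+\tilde f(R))$. If $R\le2$, then $g(x)\le A(g(x/2)+2)=O(g(x/R))$. If $R\ge2$, then $\tilde f(R)\ge Rf(1/2)$ and $g(x)\le A(g(x/R)+R)$. The last bound is~\eqref{eq:S3} when $x\ge R$, and follows from $g(x)\le g(R)\le AR$ otherwise. The ratio is again bounded, a contradiction.\qed

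\subsection{Proof of the bounds in Theorem~\ref{thm:const}}

The upper bound is Lemma~\ref{lem:upper}. For the lower bound we may assume $C=C_\T(f)<\infty$, so that $\varphi>0$ by Theorem~\ref{thm:main}(a). By Lemma~\ref{lem:transfer}, Lemma~\ref{lem:free} applies to all distinct nonzero $s_1,s_2$.

Put $v_i=1/\varphi(p_i)$ and fix $\xi\in\R$. For small $\eta$, choose
\[
\rho=1+\xi\eta,\qquad m_1=p_1(1+\eta s_1v_1),\qquad m_2=p_2(1-\eta s_2v_2),\qquad \omega_i=\frac1{p_is_i^2v_i}.
\]
The constraint of Lemma~\ref{lem:free} holds, and $q_i=p_i(1+\xi\eta s_iv_i+o(\eta))$. Near the diagonal, $d(m,q)\sim f''(1)(m-q)^2/(2q)$. Dividing by $\eta^2$ and letting $\eta\to0$ gives
\begin{equation}\label{eq:kant}
v_1+v_2\le C\bigl[v_1(1-\xi)^2+v_2(1+\xi)^2\bigr].
\end{equation}
At $\xi=(v_1-v_2)/(v_1+v_2)$ this reads $C\ge(v_1+v_2)^2/(4v_1v_2)$, the constant in the inequality of \citet{Ka}. Taking the supremum over $p_1,p_2$ proves~\eqref{eq:bounds}. Optimality is proved in Section~\ref{s:ex}.\qed

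\subsection{Proof of Theorem~\ref{thm:exact}}

Lemma~\ref{lem:upper} gives the ``if'' part. Assume $C_\T(f)=1$. Here, like \citet{BLG}, we use first-order optimality. For $y\in(-1,\infty)\setminus\{0\}$, let
\[
H(y)=(1+y)f'(1+y)-f(1+y),
\]
with the right derivative if $y>0$ and the left derivative if $y<0$. The function $H$ is strictly increasing. Indeed, if $s<s'$ are subgradients at $x<x'$, then $x's'-f(x')-xs+f(x)\ge x(s'-s)>0$. At points of differentiability,
\[
\partial_q\,d(m,q)=-H(m/q-1),\qquad (f(x)/x)'=H(x-1)/x^2.
\]
In particular, on intervals where $H$ is $C^1$, the function $f$ is $C^2$ and $\varphi(x)=H'(x-1)$.

\paragraph{Partition families.}
By Lemma~\ref{lem:part}, $R\mapsto R\,\E f(Z/R)$ is minimal at $R=1$, so $\E H(Z-1)=0$. Two-valued variables give $H(y)/y=H(y')/y'$ whenever $y'<0<y$. Thus $H$ is linear, $\varphi$ is constant, and $f$ is a multiple of $f_{\KL}$.

\paragraph{Other families: a functional equation.}
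By Lemma~\ref{lem:transfer}, $C_{\Y_a}(f)=1$ for some $a$. Fix $x>0$, and take $P=\lambda$ proportional to $(a,1,b/x)$.

The convex function $D_f(\cdot,\lambda)$ is continuous near $\lambda$ and vanishes only at $\lambda$. For small $\eta\ne0$, it therefore has a minimizer $Q^\eta$ among probabilities of mean $\lambda(t)+\eta$, with $Q^\eta\to\lambda$ as $\eta\to0$. This minimizer belongs to $\Ef$, so its density is monotone and non-constant. Hence $Q^\eta_3-\lambda_3$ and $\lambda_1-Q^\eta_1$ both have the sign of $\eta$. Divide $Q^\eta-\lambda$ by the sum of their moduli. Along subsequences $\eta\to0^\pm$, we obtain limit directions
\[
\pm(-\gamma_\pm,\ 2\gamma_\pm-1,\ 1-\gamma_\pm),\qquad\gamma_\pm\in[0,1].
\]

For $z\in(-\min(1,1/x),1)\setminus\{0\}$, the measure $\mu$ with density $(1+z,1-z,1+xz)$ has the moments of $\lambda$. Put $V_x(z)=H(xz)-H(-z)$, which has the sign of $z$. For all but countably many $z$, the function $D_f(\mu,\cdot)$ is differentiable at $\lambda$. Its derivatives in the two limit directions are then nonnegative, which means
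\[
\gamma_-\bigl(V_1(z)+V_x(z)\bigr)\le V_x(z)\le\gamma_+\bigl(V_1(z)+V_x(z)\bigr).
\]
A positive $z$ gives $\gamma_-\le\gamma_+$, and a negative $z$ gives the reverse. So both inequalities are equalities, with $\gamma_+=\gamma_-\in(0,1)$. By the one-sided continuity of $H$, there is a number $A(x)$ with
\[
H(xz)-H(-z)=A(x)V_1(z)\qquad\text{for all }z\in(0,1).
\]

\paragraph{Solving the equation.}
Let $G(y)=H(y)-H(0+)>0$ for $y>0$. Subtracting the limit of the equation as $x\to0$ gives $G(xz)=(A(x)-A(0+))V_1(z)$. In particular $V_1$ is proportional to $G$ on $(0,1)$, and $G(xz)/G(z)$ does not depend on $z\in(0,1)$. This ratio is a strictly increasing multiplicative function of $x$, so it equals $x^r$ for some $r>0$. Using $H(-z)=H(z)-V_1(z)$ and strict monotonicity, we find $c,c'>0$ with
\[
H(y)=H(0+)+cy^r\quad(y>0),\qquad H(-z)=H(0+)-c'z^r\quad(0<z<1).
\]
Thus $H$ has no jump, and $f$ is differentiable everywhere. Moreover $\varphi(x)=rc(x-1)^{r-1}$ for $x>1$, and $\varphi(x)=rc'(1-x)^{r-1}$ for $x<1$. In particular $\inf I=-\infty$.

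Apply Lemma~\ref{lem:free} with $(s_1,s_2)=(-bs,as)$, where $0<as<\sup I$, and with $m_i=2p_i$ and $\omega_i=1/(|s_i|p_i)$. The function $\rho\mapsto\sum_i\omega_id(m_i,\psi(\rho s_i))$ is minimal at $1$. Its derivative there is $H(1)(1/\varphi(p_1)-1/\varphi(p_2))$, so $\varphi(p_1)=\varphi(p_2)$. As $as\uparrow\sup I$, we have $p_2\to\infty$, while $\varphi(p_1)$ has a finite positive limit. Hence $r=1$, and then $c=c'$. So $f=cf_{\KL}$.\qed

\begin{remark}
Differentiability cannot be dropped for all partitions. Take $\T=(1,\mathbf 1_{\{0\}})$ and $f(x)=f_{\KL}(x)+|x-1|$. The family $\Ef$ is the same as for KL. For an admissible triple, $\mu(\{0\})=P(\{0\})$, and both $P$ and $Q$ are proportional to $\lambda$ off $0$. The triangle inequality gives
\[
\|\mu-P\|_1\le\sum_{x\ne0}|\mu(\{x\})-Q(\{x\})|+|Q(\{0\})-P(\{0\})|=\|\mu-Q\|_1.
\]
Adding the KL inequality shows that $C_\T(f)=1$.
\end{remark}

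\section{Extremal examples}\label{s:ex}

We complete the proof of Theorem~\ref{thm:const}. Fix $K>1$. Each generator below is specified by a smooth positive $\varphi$ together with $f(1)=f'(1)=0$, and has $\kappa(f)=K$.

\subsection{Approaching the upper bound}

For $L>0$, let $\varphi$ be nonincreasing, equal to $K$ on $(0,e^L]$ and to $1$ on $[e^{L+1},\infty)$. Then $f'(e^y)=Ky$ for $y\le L$, and $f'(e^y)=KL+y-L+O(1)$ for $y\ge L$, with constants depending only on $K$. Since $xf'(x)-f(x)=\int_1^x\varphi$, we also have $|f(x)/x-f'(x)|\le K$ for $x\ge1$.

In Lemma~\ref{lem:free}, take $\rho=1+1/K$, $s_1=KL$ and $s_2=-K^2N$, with $N>1$. Then
\[
R:=q_1/p_1=e^{L+O(1)},\qquad p_2/q_2=e^N.
\]
Choose $m_1=q_1$, $m_2=Np_2$ and $\omega_i=1/(|s_i|(m_i-p_i))$. The constraint holds, and we obtain
\[
\frac{f(R)}{KL\,(R-1)}\le C_\T(f)\,\frac{1}{K^2(N-1)}\,\frac{f(Ne^N)}{Ne^N}.
\]
The left side is $1+O(1/L)$. For fixed $L$, the right side tends to $C_\T(f)/K^2$ as $N\to\infty$. Hence $C_\T(f)\to K^2$ as $L\to\infty$.

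\subsection{Approaching the lower bound}

Put $\varphi_-=(K+1)/(2K)$, $\varphi_+=(K+1)/2$ and $C_0=(K+1)^2/(4K)$, and fix $C>C_0$. Let $\varphi$ equal $1$ outside $[2,2+\varepsilon]$ and have range $[\varphi_-,\varphi_+]$. Then $\int|\varphi-1|\dd x/x\le K\varepsilon$, so
\begin{equation}\label{eq:close}
|f(x)-f_{\KL}(x)|\le K\varepsilon\,(x-2)^+\le K\varepsilon f_{\KL}(x).
\end{equation}
We claim that, for small $\varepsilon$ and all $m,p,q>0$,
\begin{equation}\label{eq:claim}
\kl(m,p)\le C\,\kl(m,q)+(f'(q)-f'(p))(m-p).
\end{equation}
Integrating~\eqref{eq:claim} and using~\eqref{eq:close} gives $C_\T(f)\le C(1+K\varepsilon)/(1-K\varepsilon)$, which can be made arbitrarily close to $C_0$.

To prove the claim, let $s=\ln(q/p)$, which we may assume nonzero. Write $f'(q)-f'(p)=\gamma s$. Then $\gamma\in[\varphi_-,\varphi_+]$ and $|(\gamma-1)s|\le K\varepsilon$. With $\Phi(s)=e^s-1-s$, we have
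\[
\kl(m,q)=\kl(m,p)+p\,\Phi(s)-s(m-p),\qquad y(m-p)\le\kl(m,p)+p\,\Phi(y)\quad(y\in\R).
\]
Take $y=\Gamma s$, where $\Gamma=(C-\gamma)/(C-1)$. Then~\eqref{eq:claim} follows from
\begin{equation}\label{eq:Phi}
\frac{\Phi(\Gamma s)}{\Phi(s)}\le\frac C{C-1}.
\end{equation}
Since $\gamma>1/2$,
\[
(C-\gamma)^2-C(C-1)=(\gamma-\varphi_-)(\gamma-\varphi_+)+(C-C_0)(1-2\gamma)<0.
\]
So the maximum of $\Gamma^2$ over $\gamma\in[\varphi_-,\varphi_+]$ is less than $C/(C-1)$. By Taylor expansion,~\eqref{eq:Phi} holds for $|s|\le s_0$, with $s_0>0$ independent of $\varepsilon$. For $|s|\ge s_0$, we use $|\Gamma s-s|\le K\varepsilon/(C-1)$. The function $\ln\Phi$ has a bounded derivative on $\{|s|\ge s_0/2\}$, so~\eqref{eq:Phi} also holds there when $\varepsilon$ is small.\qed

\section{Conclusion}

Unless the moments come from a partition, moment matching is optimal up to a constant for a $C^2$ divergence exactly when $f''$ is comparable to $1/x$. Three points are enough to detect a failure. Partitions admit more divergences, including Hellinger and Jensen--Shannon. The examples of Section~\ref{s:ex} show that $\kappa(f)$ does not determine $C_\T(f)$. The exact constant for an individual generator, such as that of $\KL+2\,\mathrm{JS}$, is not computed here.

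\appendix
\section{The uniform reference measure}\label{s:app}

We prove Theorem~\ref{thm:unif}. The upper bound is Lemma~\ref{lem:upper}. For the lower bound, assume $C=C_{\rm unif}(f)<\infty$. We linearize~\eqref{eq:qp} and let the degree grow. This leads to the angle between past and future studied by \citet{HS}.

We use Rakhmanov's theorem \citep{Ra,De}: if $\sigma$ is integrable and positive almost everywhere on $[-1,1]$, then the orthonormal polynomials $\Pi_k$ of $\sigma\lambda$, with positive leading coefficients, satisfy
\[
x\Pi_k=a_{k+1}\Pi_{k+1}+b_k\Pi_k+a_k\Pi_{k-1},\qquad a_k\to\tfrac12,\quad b_k\to0.
\]
A standard consequence \citep{Ne} is that, for continuous $v$ and fixed integers $i,j$,
\begin{equation}\label{eq:nevai}
\lim_{k\to\infty}\int v\,\Pi_{k+i}\Pi_{k+j}\,\sigma\dd\lambda=\frac1\pi\int_0^\pi v(\cos\vartheta)\cos((i-j)\vartheta)\dd\vartheta.
\end{equation}
For polynomial $v$ this follows from the recurrence, and in general by uniform approximation.

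\paragraph{Linearization.}
Let $J$ be the connected component of $\{\varphi>0\}$ containing $1$. Let $u$ be a polynomial with $u([-1,1])\subset f'(J)$ such that $p=\psi(u)$ is a probability density. Set $v=1/\varphi(p)$ and $\sigma=pv=\psi'(u)$. Fix $\xi\in\R$ and a real polynomial $A(z)=\sum_{j=0}^NA_jz^j$. For $k>N+\deg u$, put
\[
Y=\sum_jA_j\Pi_{k+1+j},\qquad W=\xi\sum_jA_j\Pi_{k-j}.
\]
The measure $\mu=(p+\varepsilon\sigma Y)\lambda$ has the same moments as $P=p\lambda$ up to degree $k$. Since $\int W\sigma\dd\lambda=0$, the implicit function theorem gives a constant $\theta_\varepsilon=o(\varepsilon)$ with $Q=\psi(u+\varepsilon W+\theta_\varepsilon)\lambda\in\Ef$. The density of $Q$ is $p+\varepsilon\sigma W+o(\varepsilon)$, uniformly. Expanding~\eqref{eq:qp} to second order and using $f''(1)>0$, we get
\[
\int vY^2\sigma\dd\lambda\le C\int v(Y-W)^2\sigma\dd\lambda.
\]
Let $k\to\infty$. By~\eqref{eq:nevai}, with $z=e^{i\vartheta}$,
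\begin{equation}\label{eq:HS}
\int_0^\pi v(\cos\vartheta)|A(z)|^2\dd\vartheta\le C\int_0^\pi v(\cos\vartheta)\,\bigl|zA(z)-\xi\overline{A(z)}\bigr|^2\dd\vartheta.
\end{equation}

By $L^2$ approximation,~\eqref{eq:HS} holds for every power series $A$ with real square-summable coefficients. It also holds when $p$ is a step density with values in $J$. Indeed, the Bernstein polynomials of $f'(p)$ converge to it almost everywhere, and take their values in a fixed compact subset of $f'(J)$. Adding constants that tend to $0$ normalizes the corresponding densities, and dominated convergence applies.

\paragraph{Localization.}
Given $p_1,p_2\in J$, let $p=p_1$ on $(0,\eta)$ and $p=p_2$ on $(-\eta,0)$. Elsewhere let $p$ be the constant that makes it a density; this constant lies in $J$ for small $\eta$. Take $A(z)=(1+z^2)^{-\gamma}$ with $\gamma<1/2$, whose coefficients are real and square-summable.

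As $\gamma\uparrow1/2$, the weight $|A(z)|^2=|2\cos\vartheta|^{-2\gamma}$, normalized to mass one, concentrates at $\pi/2$, with half of its mass on each side. The argument of $1+z^2$ is $\vartheta$ for $\vartheta<\pi/2$ and $\vartheta-\pi$ for $\vartheta>\pi/2$. Hence $zA(z)/\overline{A(z)}$ tends uniformly to $1$ on the first interval and to $-1$ on the second.

In the limit,~\eqref{eq:HS} becomes~\eqref{eq:kant} with $v_i=1/\varphi(p_i)$. Therefore
\[
C\ge\frac{(\varphi(p_1)+\varphi(p_2))^2}{4\varphi(p_1)\varphi(p_2)}\qquad\text{for all }p_1,p_2\in J.
\]
In particular $\varphi$ has a positive lower bound on $J$, so $J=(0,\infty)$ by continuity. Taking the supremum over $p_1,p_2$ completes the proof.\qed

\end{document}
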